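# Static Curves: Optimal Oracle-free Market Making when Informed Trades are Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated Market Makers (AMMs) that price along a static curve lose money to traders who know the external price. One proposed remedy is to replace the curve with an algorithm that infers the price from the trade history. We determine how much this can achieve in a Glosten–Milgrom market with a small fraction $\alpha$ of informed traders. The price is a finite-variance random walk, unit trades arrive at random, and traders who decline to trade are not observed. A market maker is scored by the mean square of its half-spread plus any expected loss per noise trade.

We prove that, as $\alpha\to0$ over long horizons, no oracle-free rule scores below $s^2$, where $s$ is the volatility per trader. This optimum is rigid. Every rule that approaches it holds a Laplace belief and, on the time scale of price discovery, moves its quotes along a linear curve of slope $s$. The Bayesian market maker is such a rule, so it turns into a static curve by itself. For bounded jumps, the curve attains the optimum without knowing $\alpha$. Finally, in a continuous-time model with matched depth and prior, the constant product and LMSR prices are exact posterior means for a broad class of trader behaviours.

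## 1 Introduction

A market maker has to quote prices for an asset whose value some of its customers know better than it does. Glosten and Milgrom [7] showed that a competitive market maker should quote the expected value of the asset given the trade it is about to receive. When the value keeps moving, this requires a nonlinear filter whose state is an entire probability distribution.

Decentralized Finance mostly uses a far simpler device, a static curve that maps inventory to price. Its liquidity providers (LPs) suffer well-documented losses to arbitrage [16]. Oracles can reduce these losses, but they have to be trusted. Nadkarni et al. [17] therefore proposed *ZeroSwap*, which tracks the hidden price from trades alone. They gave a Bayesian algorithm for known parameters and a reinforcement learning algorithm for unknown ones. The latter rests on the conjecture that the trade imbalance carries enough information to recover the price.

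This leaves a basic question open. What is the best that any oracle-free market maker can do, and what must it look like? The Bayesian rule is not obviously the best, since it is myopic and never experiments with its quotes. Its long-run behaviour is also hard to describe, since its quotes determine what it observes.

We answer the question for markets where informed traders are a small part of the flow. Our contributions are the following.

**Optimal cost of liquidity.** In the model of Section 3, every oracle-free market maker has mean-square cost at least $(1-o(1))s^2$. In particular, one that never expects a loss has a root-mean-square spread of at least $(2-o(1))s$ (Section 4).

**Rigidity of the optimum.** Any market maker that approaches this bound has a Laplace belief. Over windows of order $1/\alpha^2$ trades, its mid price follows $s$ times the cumulative trade imbalance, up to a constant. This applies to the Bayesian algorithm for every finite-variance jump law, with explicit error bounds (Section 4).

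**Optimality of the static curve.** For bounded jumps, the linear curve with a fee equal to its slippage attains the bound. It also breaks even asymptotically when informed traders see the price through symmetric noise. In continuous time, we give exact counterparts for the constant product curve and the logarithmic market scoring rule (LMSR) (Section 5).

## 2 Related work

**Automated Market Makers:** Our model and objective follow [17]. That paper finds adaptive algorithms superior to static curves after a single price jump, whereas we study a price that keeps moving. Its sequel [18] derives optimal adaptive curves from a Kalman filter when each trade reveals the trader's valuation. In that model, static curves are efficient only under restrictive conditions. Executing trades at the post-trade marginal price, as our curve does, was proposed by Canidio and Fritsch [2]. The LMSR is due to Hanson [9].

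**Optimal market making:** Das [4] and Das and Magdon-Ismail [5] compute or approximate the Bayesian belief after a shock. Leach and Madhavan [13] study experimentation with quotes. Depth as a ratio of volatilities goes back to Kyle [12]. Back and Baruch [1] connect the two classical models for a fixed binary value and small trades.

A linear response of prices to order flow is an assumption in [14], and Wyart et al. [21] relate the spread to the volatility per trade. Here both properties are derived, and shown to be necessary for optimality among all quoting rules. Regret bounds such as [3] assume that the market price is revealed after each round.

**Filtering and noisy search:** Locating a fixed target from noisy comparisons is classical [6, 11]. Our proofs borrow the zero-bias transformation [8] and the entropy balance of a filter [15]. The probabilistic identity behind Theorem 5 is a known Burke-type property [10, 19], and an instance of the intertwinings of Pal and Shkolnikov [20]. For that theorem we claim only the application to AMMs. To our knowledge, Theorems 1, 2 and 4 and Corollary 3 are new.

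## 3 Price and trader behaviour model

Time is discrete, with slots $t=1,\dots,T$.

**External price process:** The initial price $p_0$ is known, and $p_t=p_{t-1}+\xi_t$ is hidden. The jumps $\xi_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

**Market Maker:** The market maker posts a bid $b_t$ and an ask $a_t\ge b_t$, with mid price $m_t=(a_t+b_t)/2$. These may be any functions of the history $\mathcal H_{t-1}$, which consists of the earlier trades and a private random seed. The market maker may know all model parameters.

**Trade actions:** In each slot a trader arrives independently with probability $\lambda\in(0,1)$. The market maker sees a unit buy ($d_t=+1$), a unit sell ($d_t=-1$), or nothing ($d_t=0$). As on a blockchain, it cannot tell an empty slot from a trader who declined. This differs from [17], where arrival times are known.

**Trader behaviour:** A trader is informed with probability $\alpha$. An informed trader buys if $p_t>a_t$, sells if $p_t<b_t$, and otherwise declines. Any other trader is a noise trader, who buys or sells on the toss of a fair coin.

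**Objective:** The loss of the market maker in slot $t$ is
$$l_t=(p_t-a_t)\mathbf 1\{d_t=+1\}+(b_t-p_t)\mathbf 1\{d_t=-1\}.$$
We define the *cost of liquidity* as
$$w_t=\frac{a_t-b_t}{2}+\frac{E[l_t\mid\mathcal H_{t-1}]^+}{\lambda(1-\alpha)}. \tag{1}$$
Write $\langle Z\rangle=\frac1T\sum_{t=1}^T E[Z_t]$ for the time average of any process $Z$. The objective is to minimize $\langle w^2\rangle$.

**Interpreting the objective:** The first term of (1) is what a noise trader pays. The second is the expected subsidy from the LPs per noise trade. For a market maker that never expects a loss, $w_t$ is the half-spread, and $\langle w^2\rangle$ is the squared-spread penalty of [17] up to a constant factor. Evaluating the expected loss gives
$$w_t=\max\Big\{\frac{a_t-b_t}{2},\ \frac{\alpha}{1-\alpha}E\big[(p_t-a_t)^++(b_t-p_t)^+\mid\mathcal H_{t-1}\big]\Big\}. \tag{2}$$

The natural unit of price is the volatility per trader, $s=\sigma/\sqrt\lambda$. Our errors are measured by
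$$\eta=\alpha+\frac1{\alpha\sqrt{\lambda T}}+\inf_{r>0}\Big\{r+\sigma^{-2}E\big[\xi^2;\,|\xi|>rs/\alpha\big]\Big\}.$$
For any fixed jump law, $\eta\to0$ as $\alpha\to0$ and $\alpha^2T\to\infty$. For bounded jumps and $T\ge\alpha^{-4}$, we have $\eta=O(\alpha)$.

## 4 Optimal market makers for known parameters

### 4.1 Details and intuition

The *Bayesian market maker* of [17] updates its belief by Bayes' rule and solves the Glosten–Milgrom conditions
$$a_t=E[p_t\mid\mathcal H_{t-1},d_t=+1],\qquad b_t=E[p_t\mid\mathcal H_{t-1},d_t=-1]. \tag{3}$$
The *static curve* uses no belief at all:
$$m_t=p_0+s\sum_{i<t}d_i,\qquad a_t=m_t+s,\qquad b_t=m_t-s. \tag{4}$$
Each trade executes at the marginal price that holds after it. Equivalently, the curve charges a fee equal to its slippage.

To see why the two might agree, suppose the belief has the Laplace density proportional to $e^{-\alpha|p-m|/s}$. A buy raises the density above the ask, relative to the density below it, by a factor of about $e^{2\alpha}$. Translating the density by $s$ has the same effect. So Bayes' rule slides this belief along the curve (4). The difficulty is to show that no other belief, and no other way of quoting, does as well.

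### 4.2 Theoretical guarantees

In this section $C$ and $\eta_0>0$ are constants that depend only on $\lambda$, and we assume $\eta\le\eta_0$. Let $\Lambda$ be the distribution function of the density $\frac12e^{-|x|}$.

**Theorem 1.** *Every market maker satisfies $\langle w^2\rangle\ge(1-C\eta)s^2$.*

**Theorem 2.** *Suppose a market maker satisfies $\langle w^2\rangle\le(1+\Delta)s^2$, where $\eta\le\Delta\le1$. Then:*

*(a) Its cost is nearly constant: $\langle(w-s)^2\rangle\le C\Delta s^2$.*

*(b) Its belief is nearly Laplace:*
$$\Big\langle\sup_x\big|\Pr[p_t\le m_t+xs/\alpha\mid\mathcal H_{t-1}]-\Lambda(x)\big|\Big\rangle\le C\Delta^{1/3}.$$

*(c) Its mid price follows a static curve: for every window length $k\le T/2$,*
$$\frac1{T-k}\sum_{t=1}^{T-k}E\Big|m_{t+k}-m_t-s\sum_{i=t}^{t+k-1}d_i\Big|\le C(1+\lambda\alpha^2k)\,\Delta^{1/6}\,\frac s\alpha .$$

The belief has width $s/\alpha$, and the price needs about $1/(\lambda\alpha^2)$ slots to move that far. Over any fixed multiple of this time, the error in (c) is a vanishing fraction of the price movement as $\Delta\to0$.

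The key idea is a potential function, the largest covariance that the belief can have with a Laplace variable. Price jumps raise the potential and trades lower it. We show that the net decrease in one slot is at most a multiple of $w_t^2-s^2$, whatever the belief and the quotes. The slack in this inequality measures the distance of the belief from a Laplace law centred at the mid price. The proofs are in Appendices A.1 and A.2.

**Corollary 3.** *The Bayesian market maker satisfies $\langle w^2\rangle\le s^2/(1-\alpha)$. It is therefore optimal up to a factor $1+C\eta$, and (a)–(c) hold for it with $\Delta=2\eta$.*

The proof is in Appendix A.3. The Bayesian spread thus converges in time-averaged mean square to $2\sigma/\sqrt\lambda$, which involves neither $\alpha$ nor the shape of the jump law. To first order, experimentation gains nothing. The conjecture of [17] also holds in a strong form: at any optimum, the trade imbalance alone determines the movement of the mid price on the scale of (c).

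## 5 Static curves for unknown informedness

### 5.1 Theoretical guarantees

The curve (4) does not use $\alpha$. We now show that it attains the optimum, and that it does not need to know how accurate the informed traders are. Let an informed trader act on the valuation $p_t+(s/\alpha)N_t$. The $N_t$ are i.i.d., symmetric, and independent of everything else. Section 3 is the case $N_t=0$.

**Theorem 4.** *Fix $\lambda$, a bounded jump law, and any symmetric law for $N_t$. As $\alpha\to0$ with $T\ge\alpha^{-3}$, the static curve (4) satisfies*
$$\big\langle E[l_t\mid\mathcal H_{t-1}]^2\big\rangle\to0,\qquad\text{and hence}\qquad\langle w^2\rangle\to s^2 .$$

This is stronger than breaking even on average. In a typical slot, even a Bayesian observer of the whole history predicts neither a profit nor a loss for the curve. The proof, in Appendix A.4, shows that the trades carry just enough information to sustain the long-run distribution of the mispricing. None is left over to predict the loss.

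### 5.2 Constant product and LMSR curves

In continuous time there is an exact statement that also covers nonlinear curves. Let $B^1,B^2$ be independent Brownian motions. A hidden state $x_t$ and the net order flow $Y_t$ evolve as
$$dx_t=\frac{\phi'(x_t)}{\phi(x_t)}\,dt+dB^1_t,\qquad dY_t=h(x_t-Y_t)\,dt+dB^2_t,\qquad Y_0=0 .$$
The function $h$ is the response of informed traders to mispricing. The external price is $p_t=P(x_t)$ and the curve quotes $P(Y_t)$. So the depth of the curve is matched to the ratio of noise flow to volatility. We consider three markets.

| | $\phi(x)$ | $P(x)$ | External price | Curve |
|---|---|---|---|---|
| (i) $\kappa=0$ | $1$ | $x$ | $dp=dB^1$ | linear |
| (ii) $\kappa>0$ | $e^{-\kappa x}$ | $e^{2\kappa x}$ | $dp=2\kappa p\,dB^1$ | constant product |
| (iii) $\kappa>0$ | $\cosh\kappa x$ | $(1+e^{-2\kappa x})^{-1}$ | $dp=2\kappa p(1-p)\,dB^1$ | LMSR |

In (ii), the reserves are proportional to $(e^{-\kappa Y},e^{\kappa Y})$, so order flow is measured as a fraction of the reserves.

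**Theorem 5.** *Let $h$ be bounded, measurable and odd, with $\liminf_{x\to\infty}h(x)>\kappa$. Put $f(x)=\exp(-\int_0^xh)$. Let $x_0$ be independent of $(B^1,B^2)$, with density proportional to $\phi f$. In each of the three markets, for every $t$,*
$$E[p_t\mid Y_u,\ u\le t]=P(Y_t).$$
*The belief over $x_t$ has density proportional to $\phi(x)f(x-Y_t)$, and the law of the process $Y$ does not depend on $h$.*

The proof is in Appendix A.5. At the efficient depth, the market maker has no need to learn trader behaviour. It also cannot learn it from the order flow.

### 5.3 Limitations of the current model

Theorems 1, 2 and 4 are informative only for small $\alpha$, and Theorems 1 and 2 assume perfectly informed traders. Their proofs need $\lambda<1$. When $\lambda=1$, an empty slot reveals that the price lies inside the spread, and we do not claim that the results hold.

The objective counts expected losses slot by slot and squares the cost. We have not found the smallest *mean* spread of a market maker that only breaks even in the long run. Theorem 2(c) is local in time, so it allows the intercept of the curve to drift slowly. Theorem 5 assumes the stated prior, and we do not derive markets (ii) and (iii) as limits of discrete ones. Traders are not strategic, and inventory is unconstrained.

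## 6 Discussion

**What needs to be learned:** In the regime studied here, an optimal market maker needs one number, the volatility per trader. Adaptive algorithms remain useful for estimating this number and following its changes. Once it is known, a richer model of the trade history improves our objective only in lower-order terms.

**On-chain cost:** The optimal rule (4) stores one price and performs one addition per trade. It needs no off-chain computation.

**General trader behaviour:** The static curve breaks even for every symmetric noise law. Whether it is still optimal for all such laws, and whether the Bayesian belief still converges, are open.

## A Theoretical guarantees

### A.1 Proof of Theorem 1

**Rescaling.** Put $X_t=\alpha(p_t-p_0)/s$ and $\zeta_t=\alpha\xi_t/s$, so that $\tau:=E\zeta^2=\lambda\alpha^2$. Fix $r\ge\alpha$ such that
$$\varepsilon:=\alpha+r+\tau^{-1}E[\zeta^2;|\zeta|>r]\le3\eta .$$
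Then $\Pr[|\zeta|>r]\le\varepsilon\tau/r^2\le\varepsilon$. We take $\eta_0$ small enough that $\varepsilon\le1/2$.

Fix a slot $t$, condition on $\mathcal H_{t-1}$, and drop the index. Let $A,B,o$ be the rescaled ask, bid and mid price, and let $W=w/s$. Let $G$ and $F$ be the distribution functions of $X_{t-1}$ and $X=X_t$. Let $F_d$ be that of $X$ given also $d_t=d$. By (2) and the triangle inequality,
$$A-B\le2\alpha W,\qquad c:=E|X-o|\le(1-\alpha)W+\alpha W=W. \tag{5}$$

For $u,q\in[0,1]$ define
$$n(u)=\min(u,1-u),\qquad n_q(u)=2\big(\min(u,q)-uq\big).$$
Then $0\le n_q\le2n$. Let $F^\circ(x)$ equal $F(x)$ for $x<o$ and $1-F(x)$ for $x\ge o$. Then $\int n(F)\le\int F^\circ=c$. Integrals without limits are over $x\in\mathbb R$, and $0/0=0$.

**The potential.** Define
$$\psi(u)=n(u)\big(1-\log 2n(u)\big),\qquad\Psi(F)=\int\psi(F(x))\,dx\ge0 .$$
The function $\psi$ is $C^1$ on $(0,1)$, with $\psi''=-1/n$. Let $\Xi(z)=z^++\frac12e^{-|z|}$, so that $\Xi'=\Lambda$. Then $\psi(v)=\inf_z[\Xi(z)-zv]$, and for $v\in(0,1)$ the infimum is attained at $z=\Lambda^{-1}(v)$.

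Taking $z=x/\ell$ and integrating gives $\Psi(F)\le\ell+EX^2/(2\ell)$ for all $\ell>0$. Hence
$$\Psi(F)\le\sqrt{2EX^2}. \tag{6}$$
Next take $z=\Lambda^{-1}(u)+y$, and note that $\Xi''\le n(u)e^{|y|}$ between $\Lambda^{-1}(u)$ and $z$. For $u\in(0,1)$, $v\in[0,1]$ and $y\in\mathbb R$, this gives
$$\psi(v)\le\psi(u)-(\Lambda^{-1}(u)+y)(v-u)+\tfrac12n(u)y^2e^{|y|}. \tag{7}$$

**Smoothing.** The belief may have atoms, so we introduce a nearby density. Let
$$\hat\zeta=\big(\zeta-E[\zeta\mid|\zeta|\le r]\big)\mathbf 1\{|\zeta|\le r\},\qquad\hat\tau=E\hat\zeta^2 .$$
Then $E\hat\zeta=0$ and $|\hat\zeta|\le2r$. By Cauchy–Schwarz,
$$\tau\ge\hat\tau=E[\zeta^2;|\zeta|\le r]-\frac{E[\zeta;|\zeta|>r]^2}{\Pr[|\zeta|\le r]}\ge(1-2\varepsilon)\tau .$$
The function $y\mapsto\hat\tau^{-1}E[\hat\zeta\mathbf 1\{\zeta>y\}]$ is nonnegative, vanishes outside $[-r,r]$, and integrates to one. Let $\zeta^*$ be an independent variable with this density, and put $\tilde X=X_{t-1}+\zeta^*$. Then $\tilde X$ has distribution function $\tilde F$ and density
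$$\rho(x)=-\hat\tau^{-1}E[\hat\zeta\,G(x-\zeta)]. \tag{8}$$
Moreover,
$$\int|F-\tilde F|\le E|X-\tilde X|\le\varepsilon,\qquad\Pr[|X-\tilde X|>2r]\le\varepsilon. \tag{9}$$
Define
$$q=\tilde F(o),\quad\delta=2q-1,\quad\tilde c=E|\tilde X-o|\le W+\varepsilon,\quad I=[B-2r,A+2r],\quad\nu=\Pr[\tilde X\in I].$$

**Lemma 6 (price jump).** *For every measurable $\theta$ with $|\theta|\le M'$,*
$$\frac2\tau\big(\Psi(G)-\Psi(F)\big)\le\int\big[\theta^2n(\tilde F)-2\theta\rho\big]+C_{M'}\varepsilon(1+W).$$

*Proof.* Apply (7) with $u=F(x)$, $v=G(x-\zeta)$ and $y=-\theta(x)\hat\zeta$, and average over $\zeta$. Since $Ev=u$, (8) gives
$$E\psi(G(x-\zeta))\le\psi(F(x))-\hat\tau\theta(x)\rho(x)+\tfrac12\hat\tau e^{2rM'}\theta(x)^2n(F(x)).$$
This also holds when $F(x)\in\{0,1\}$, because then $v=u$ almost surely and $\rho(x)=0$. Integrate over $x$. The left side gives $\Psi(G)$. Replacing $\hat\tau$ by $\tau$, $e^{2rM'}$ by $1$, and $F$ by $\tilde F$ costs at most the stated error, by (5) and (9). ∎

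**Lemma 7 (trade).** *For a constant $C_1$ depending only on $\lambda$,*
$$\frac2\tau\big(\Psi(F)-E\Psi(F_d)\big)\le\int\frac{n_q(\tilde F)^2}{n(\tilde F)}+C_1\nu W+C\varepsilon(1+W).$$

*Proof.* Put $q_+=\Pr[X\le A]$, $q_-=\Pr[X<B]$ and $y_\pm=n_{q_\pm}(F)$. The outcome probabilities satisfy $P_\pm\in\frac\lambda2[1-\alpha,1+\alpha]$ and $P_0\ge1-\lambda$. Bayes' rule gives
$$F_{\pm1}-F=\mp\frac{\lambda\alpha}{2P_\pm}\,y_\pm,\qquad F_0-F=\frac{\lambda\alpha}{2P_0}(y_+-y_-). \tag{10}$$
So $|F_d-F|\le C\alpha\,n(F)$, and $n\ge(1-C\alpha)n(F)$ between $F$ and $F_d$. Since $EF_d=F$, Taylor's formula yields
$$\frac2\tau\big(\Psi(F)-E\Psi(F_d)\big)\le(1+C\alpha)\int\frac{\frac12(y_+^2+y_-^2)+C(y_+-y_-)^2}{n(F)}. \tag{11}$$
The integral is at most $CW$, so dropping the prefactor costs $C\alpha W$.

We now compare $y_\pm$ with $n_q(\tilde F)$. By (9),
$$q-\nu-\varepsilon\le q_-\le q_+\le q+\nu+\varepsilon .$$
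For $x<B$ we have $y_\pm=2(1-q_\pm)F$ and $n_q(\tilde F)=2(1-q)\tilde F$. For $x>A$ we have $y_\pm=2q_\pm(1-F)$ and $n_q(\tilde F)=2q(1-\tilde F)$. On $[B,A]$ both functions lie in $[0,1]$. Therefore
$$\int|y_\pm-n_q(\tilde F)|\le2(\nu+\varepsilon)W+2\varepsilon+2\alpha W .$$
The map $(y,n)\mapsto y^2/n$ is Lipschitz on the cone $0\le y\le2n$. Also $(y_+-y_-)^2/n(F)\le2|y_+-y_-|$. Substituting these bounds and (9) into (11) proves the lemma. ∎

The two lemmas lead to the functional
$$Q(\theta)=\int\Big[\frac{n_q(\tilde F)^2}{n(\tilde F)}+\theta^2n(\tilde F)-2\theta\rho\Big].$$
The next lemma is the heart of the proof.

**Lemma 8 (test function).** *There is a function $\theta_0$ with $|\theta_0-1|\le4|\delta|$ such that*
$$Q(\theta_0)\le2(1+\delta^2)(\tilde c-1)-|\delta|^3-\tfrac13\delta^4 .$$

*Proof.* By reflection we may assume $\delta\ge0$. Write $u=\tilde F(x)$ and set
$$\theta_0(x)=\begin{cases}1+\delta\max(1,4u^2),&x\le o,\\ 1-\delta,&x>o.\end{cases}$$
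We claim that
$$\frac{n_q(u)^2}{n(u)}+\theta_0^2\,n(u)\le2(1+\delta^2)\cdot\begin{cases}u,&x\le o,\\1-u,&x>o.\end{cases} \tag{12}$$
For $x>o$ we have $n=1-u$ and $n_q=(1+\delta)n$, so equality holds. For $x\le o$ and $u\le\frac12$ we have $n=u$ and $n_q=(1-\delta)n$, and equality holds again. The case $u=1$ is trivial.

In the remaining case, $u=(1+y)/2$ with $0<y\le\delta$ and $y<1$. Put $v=u/(1-u)=(1+y)/(1-y)$. Dividing (12) by $1-u$ and rearranging, we must show that
$$\theta_0^2-(1+\delta)^2\le(v-1)\big[(1+\delta)^2-(1-\delta)^2v\big].$$
Since $(1-\delta)v\le1+\delta$, the bracket is at least $2\delta(1+\delta)$. Since $v-1=2y/(1-y)$, the right side is at least
$$4\delta(1+\delta)(y+y^2+y^3+y^4).$$
On the left, $\theta_0=1+\delta+\delta(2y+y^2)$. Using $\delta/(1+\delta)\le\frac12$, the left side is at most
$$\delta(1+\delta)\big[2(2y+y^2)+\tfrac12(2y+y^2)^2\big]=\delta(1+\delta)\big[4y+4y^2+2y^3+\tfrac12y^4\big].$$
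This proves (12).

The right side of (12) integrates to $2(1+\delta^2)\tilde c$. Finally, $\tilde F(\tilde X)$ is uniform on $[0,1]$, so
$$\int\theta_0\rho=q(1+\delta)+(1-q)(1-\delta)+\tfrac12\int_0^\delta\delta(2y+y^2)\,dy=1+\delta^2+\tfrac12\big(\delta^3+\tfrac13\delta^4\big).\qquad∎$$

**The inequality for one slot.** Let $J=\int|\rho-\theta_0n(\tilde F)|$. Fix $\beta\in[0,1]$ and $M=C_1^2/4+C_1$, and choose
$$\theta=\theta_0+\beta\operatorname{sign}\big(\rho-\theta_0n(\tilde F)\big)+M\mathbf 1_I .$$
Then $|\theta|\le M+6$. Expanding the square gives
$$Q(\theta)\le Q(\theta_0)-2\beta J+\beta^2\tilde c-2M\nu+(M+6)^2|I|,$$
where $|I|\le4\varepsilon(1+W)$.

Put $\Gamma=W-1-\delta^2$. We use the identity
$$2(1+\delta^2)(W-1)=W^2-1-\Gamma^2+\delta^4$$
and the bound
$$C_1\nu W\le C_1\nu|\Gamma|+2C_1\nu\le\tfrac12\Gamma^2+2M\nu .$$
Adding Lemmas 6 and 7, applying Lemma 8, and using $\delta^4\le|\delta|^3$, we obtain
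$$\frac2\tau\big(\Psi(G)-E\Psi(F_d)\big)\le W^2-1-\tfrac12\Gamma^2-\tfrac13|\delta|^3-2\beta J+\beta^2W+C\varepsilon(1+W). \tag{13}$$

**Summation.** We may assume $\langle W^2\rangle\le2$, since otherwise Theorem 1 is trivial. The belief $F_{d_t}$ is the $G$ of the next slot, so the left side of (13) telescopes in expectation. The potential starts at $0$, and by (6) its final expectation is at most $\sqrt{2\tau T}$. The time average of the left side is therefore at least $-\sqrt{8/(\tau T)}\ge-3\eta$. Hence
$$\tfrac12\langle\Gamma^2\rangle+\tfrac13\langle|\delta|^3\rangle+2\beta\langle J\rangle\le\langle W^2\rangle-1+2\beta^2+C\eta. \tag{14}$$
Taking $\beta=0$ proves Theorem 1. ∎

### A.2 Proof of Theorem 2

Taking $\beta=\sqrt\Delta$ in (14) gives
$$\langle\Gamma^2\rangle\le C\Delta,\qquad\langle|\delta|^3\rangle\le C\Delta,\qquad\langle J\rangle\le C\sqrt\Delta .$$
Part (a) follows, because $(W-1)^2\le2\Gamma^2+2|\delta|^3$.

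**Part (b).** Let $J'=\int|\rho-n(\tilde F)|\le J+4|\delta|\tilde c$. By Cauchy–Schwarz, $\langle|\delta|\tilde c\rangle\le C\Delta^{1/3}$, and so $\langle J'\rangle\le C\Delta^{1/3}$.

For $x\ge0$ put $U(x)=1-\tilde F(o+x)$. This function is nonincreasing, with $U(0)=(1-\delta)/2$. Hence
$$0\le U-n(U)\le\min(|\delta|,\,2|\delta|U).$$
It satisfies
$$U'=-U+\big(U-n(U)\big)-\big(\rho(o+\cdot)-n(U)\big).$$
Variation of constants gives $|U(x)-\frac12e^{-x}|\le J'+\frac32|\delta|$. Integrating the equation over $[0,\infty)$ gives
$$\big|E(\tilde X-o)^+-\tfrac12\big|\le J'+\tfrac12|\delta|+2|\delta|\tilde c .$$
The same bounds hold to the left of $o$. By (9), and because $\Lambda$ is Lipschitz, passing from $\tilde X$ to $X$ adds at most $2\varepsilon$ to each bound. Therefore
$$Z:=\sup_x|F(o+x)-\Lambda(x)|+\big|E(X-o)^+-\tfrac12\big|+\big|E(o-X)^+-\tfrac12\big|$$
satisfies $\langle Z\rangle\le C\Delta^{1/3}$. This proves (b).

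Since $Z\le2+W\le3+|W-1|$, we also have $Z^2\le6Z+(W-1)^2$. Hence $\langle Z^2\rangle\le C\Delta^{1/3}$.

**Part (c).** Let $\bar X_t=E[X_t\mid\mathcal H_{t-1}]$. Then $|\bar X_t-o_t|\le Z_t$ and $\bar X_{t+1}=E[X_t\mid\mathcal H_t]$. Put $g_\pm=\int y_\pm\in[0,2W]$. By (10),
$$\bar X_{t+1}-\bar X_t=\pm\frac{\lambda\alpha}{2P_\pm}g_\pm\ \text{ if }d_t=\pm1,\qquad\bar X_{t+1}-\bar X_t=-\frac{\lambda\alpha}{2P_0}(g_+-g_-)\ \text{ if }d_t=0 .$$

By (5), $|2q_\pm-1|\le2Z+\alpha W$. Outside $[B,A]$ we have $|y_\pm-F^\circ|=|2q_\pm-1|F^\circ$. Together with $|c-1|\le Z$, this gives
$$|g_\pm-1|\le Z+(2Z+\alpha W)W+2\alpha W .$$
If $W\le2$, the right side is at most $5Z+8\alpha$. If $W>2$, we use $|g_\pm-1|\le2W\le4(W-1)$ instead.

Consequently the residual $R_t=\bar X_{t+1}-\bar X_t-\alpha d_t$ satisfies
$$E[R_t^2\mid\mathcal H_{t-1}]\le C\tau\big(Z^2+\alpha^2+(W-1)^2\big).$$
Since $\bar X$ is a martingale, it also satisfies
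$$\big|E[R_t\mid\mathcal H_{t-1}]\big|=\tau|1-q_+-q_-|\le\tau(2Z+\alpha W).$$

Split $\sum_{i=t}^{t+k-1}R_i$ into a martingale and its compensator, and average over $t$. Each slot lies in at most $k$ windows, and $T-k\ge T/2$. We get
$$\frac1{T-k}\sum_{t=1}^{T-k}E\Big|o_{t+k}-o_t-\alpha\sum_{i=t}^{t+k-1}d_i\Big|\le C\big(\Delta^{1/3}+\sqrt{\tau k}\,\Delta^{1/6}+\tau k\Delta^{1/3}\big).$$
Multiplying by $s/\alpha$ proves (c). ∎

### A.3 Proof of Corollary 3

We use the variance argument of [7]. Let $\bar p_t=E[p_t\mid\mathcal H_{t-1}]$. The first condition in (3) reads
$$\tfrac{1-\alpha}2(a_t-\bar p_t)=\alpha E[(p_t-a_t)^+\mid\mathcal H_{t-1}].$$
It has a unique solution $a_t\ge\bar p_t$, and the bid is symmetric. The expected loss is zero, so $w_t=(a_t-b_t)/2$.

The martingale $\bar p$ moves to $a_t$ after a buy and to $b_t$ after a sell. Each of these events has probability at least $\lambda(1-\alpha)/2$. Hence
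$$E[(\bar p_{t+1}-\bar p_t)^2\mid\mathcal H_{t-1}]\ge\lambda(1-\alpha)w_t^2 .$$
Summing and using $\operatorname{var}(\bar p_{T+1})\le\sigma^2T$ gives $\langle w^2\rangle\le s^2/(1-\alpha)\le(1+2\eta)s^2$. Now apply Theorems 1 and 2. ∎

### A.4 Proof of Theorem 4

Constants may now depend on all the fixed laws. Let $e_t=\alpha(p_t-m_t)/s$, so that $e_{t+1}=e_t-\alpha d_t+\zeta_{t+1}$. All increments are $O(\alpha)$. Define
$$h(x)=2\Pr[N<x]-1,\qquad h_\pm(x)=h(\pm x-\alpha),\qquad h_\alpha=(h_+-h_-)/2 .$$
Given $e_t$ and the past, $d_t=\pm1$ with probability $\frac\lambda2(1+\alpha h_\pm(e_t))$. Therefore
$$E[l_t\mid\mathcal H_{t-1}]=\lambda s\big(c_t-1+O(\alpha)\big),\qquad c_t:=E[e_th_\alpha(e_t)\mid\mathcal H_{t-1}].$$
It suffices to show that every sequence of pairs $(\alpha,T)$ as in the theorem has a subsequence along which $\langle(c-1)^2\rangle\to0$.

**Step 1: the law of the mispricing.** For $g\in C^3$, Taylor's formula gives
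$$E[g(e_{t+1})-g(e_t)\mid e_t]=\tau(g''-h_\alpha g')(e_t)+O\Big(\alpha^3\sup_{|y-e_t|\le C\alpha}\big(|g''(y)|+|g'''(y)|\big)\Big).$$
For $g=x^4$ the right side is at most $\tau(C-|e_t|^3)$, because $h(\pm\infty)=\pm1$. So $\langle|e|^3\rangle\le C$ and $Ee_{T+1}^4\le C\tau T$. Pass to a subsequence along which the time-averaged law of $e_t$ converges weakly to some $\pi$.

Let $C_b^2$ denote the bounded functions with two bounded continuous derivatives. Taking $g'=\varphi\in C_b^2$ gives $\langle\varphi'(e)-h_\alpha(e)\varphi(e)\rangle\to0$. In particular $|\int\varphi'd\pi|\le\|\varphi\|_\infty$. The choice $\varphi(x)=\tanh(L(x-x_0))$ with $L\to\infty$ shows that $\pi$ has no atoms.

If $x_\alpha\to x$ and $x$ is a continuity point of $h$, then $h_\pm(x_\alpha)\to\pm h(x)$. This covers $\pi$-almost every $x$. So in limits of time averages we may replace $h_\pm$ by $\pm h$ and $h_\alpha$ by $h$. In particular,
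$$\int\varphi'\,d\pi=\int\varphi h\,d\pi\qquad(\varphi\in C_b^2). \tag{15}$$

**Step 2: entropy balance.** Let $V$ be independent of everything else and uniform on $[0,\alpha]$. Let $S_t^-$ and $S_t^+$ be the conditional differential entropies of $X_t+V$ given $\mathcal H_{t-1}$ and $\mathcal H_t$ respectively. They are finite and at least $S_0^+=\log\alpha$. The Gaussian entropy bound gives $S_T^+-S_0^+=O(\log T)=o(\tau T)$.

The decrease $S_t^--S_t^+$ is at most the mutual information $I(X_t;d_t\mid\mathcal H_{t-1})$. This in turn is at most the expected Kullback–Leibler divergence of the law of $d_t$ given $e_t$ from $(\frac\lambda2,1-\lambda,\frac\lambda2)$. That divergence is at most
$$\tfrac\tau4(h_+^2+h_-^2)+C\tau(h_++h_-)^2+O(\alpha^3).$$
Hence
$$\langle S^--S^+\rangle\le\frac\tau2\Big(\int h^2d\pi+o(1)\Big).$$

The increase $S_t^--S_{t-1}^+$ equals $I(\zeta_t;X_t+V\mid\mathcal H_{t-1})$. Let $\phi_t$ be $\mathcal H_{t-1}$-measurable functions, uniformly bounded in $C_b^2$. Apply the Donsker–Varadhan inequality to $\zeta_t\,\phi_t(e_t+V)$, conditionally on $X_t+V$ and $\mathcal H_{t-1}$. The jump $\zeta_t$ is independent of $(e_t-\zeta_t,V,\mathcal H_{t-1})$, and $\log Ee^{y\zeta}=\tau y^2/2+O(\alpha^3)$ for bounded $y$. We obtain
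$$S_t^--S_{t-1}^+\ge\frac\tau2E\big[2\phi_t'(e_t)-\phi_t(e_t)^2\big]-O(\alpha^3).$$
Summing over $t$ gives
$$\big\langle2\phi_t'(e_t)-\phi_t(e_t)^2\big\rangle\le\int h^2d\pi+o(1). \tag{16}$$

**Step 3: the loss is not predictable.** Fix $\varphi,\chi\in C_b^2$ and $\beta>0$. Take $\phi_t=\varphi+\beta\iota_t\chi$, where $\iota_t=\operatorname{sign}(1-c_t)$. By (15),
$$\int(2\varphi'-\varphi^2)\,d\pi=\int h^2d\pi-\int(\varphi-h)^2d\pi .$$
So (16) gives
$$\limsup\big\langle\iota_t(\chi'-\varphi\chi)(e_t)\big\rangle\le\frac\beta2\int\chi^2d\pi+\frac1{2\beta}\int(\varphi-h)^2d\pi .$$
We have $\langle|1-c|\rangle=\langle\iota_t(1-e_th_\alpha(e_t))\rangle$. Using the third-moment bound for uniform integrability,
$$\limsup\langle|1-c|\rangle\le\int|1-xh-\chi'+\varphi\chi|\,d\pi+\frac\beta2\int\chi^2d\pi+\frac1{2\beta}\int(\varphi-h)^2d\pi .$$
First let $\varphi\to h$ in $L^2(\pi)$, and then let $\beta\to0$. Finally take $\chi=L\tanh(x/L)$ with $L\to\infty$. The right side tends to zero.

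Since $\langle|c|^3\rangle\le C$, it follows that $\langle(c-1)^2\rangle\to0$. The claim about $w$ follows from (1). ∎

### A.5 Proof of Theorem 5

The drifts are bounded, so the system is unique in law. Fix a time $T$.

**The driftless case.** First let $\phi=1$. We use time reversal, as in [10, 19]. The processes $\beta=B^1-B^2$ and $\beta'=B^1+B^2$ are independent. The mispricing $e=x-Y$ solves
$$de=-h(e)\,dt+d\beta .$$
A one-dimensional equation with bounded measurable drift and constant nonzero diffusion coefficient has a unique strong solution [22]. So $e$ is independent of $\beta'$.

The generator of $e$ is $\partial^2-h\partial$, whose speed density is proportional to $f$. Since $e_0$ has this density, $e$ is stationary and reversible. Direct substitution gives
$$B^1_t=\tfrac12\Big(\beta'_t+e_t-e_0+\int_0^th(e_u)\,du\Big),\qquad Y_t=\tfrac12\Big(\beta'_t-e_t+e_0+\int_0^th(e_u)\,du\Big).$$

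Put $\hat e_t=e_{T-t}$ and $\hat\beta'_t=\beta'_T-\beta'_{T-t}$. Then $(\hat e,\hat\beta')$ has the same law as $(e,\beta')$. Moreover, $Y_T-Y_{T-t}$ is the same functional of $(\hat e,\hat\beta')$ as $B^1_t$ is of $(e,\beta')$. So $(e_T,\,Y_T-Y_{T-\cdot})$ has the law of $(e_0,B^1)$.

Thus $Y$ is a Brownian motion on $[0,T]$, independent of $e_T$, and $e_T$ has density proportional to $f$. Since $f$ is even with exponential tails, $E[x_T\mid Y]=Y_T$. This proves case (i).

**Cases (ii) and (iii).** Here $\phi''=\kappa^2\phi$ and $\phi(0)=1$. Put $c_\kappa=\int e^{\kappa x}f/\int f$, which is finite by the assumption on $h$. Because $f$ is even, every linear combination $u$ of $e^{\kappa x}$ and $e^{-\kappa x}$ satisfies
$$\frac{\int u(y+x)f(x)\,dx}{\int f}=c_\kappa\,u(y). \tag{17}$$

Reweight the driftless model by the density $\phi(x_T)e^{-\kappa^2T/2}/c_\kappa$. By Girsanov's theorem, this gives $x$ the drift $\phi'/\phi$ and an initial density proportional to $\phi f$. It leaves $B^2$ an independent Brownian motion. So the reweighted model is the one in the theorem.

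By Bayes' rule and the driftless case, the density of $x_T$ given $Y$ is proportional to $\phi(x)f(x-Y_T)$. Both $\phi$ and $P\phi$ are combinations of $e^{\pm\kappa x}$, so (17) gives
$$E[p_T\mid Y]=\frac{c_\kappa(P\phi)(Y_T)}{c_\kappa\,\phi(Y_T)}=P(Y_T).$$
By (17) again, the law of $Y$ on $[0,T]$ has density $\phi(Y_T)e^{-\kappa^2T/2}$ with respect to Wiener measure. This does not involve $h$. ∎
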